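\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\ft}{\tilde f}
\newcommand{\pt}{\tilde\phi}
\newcommand{\ej}{\mathbf{e}_j}
\newcommand{\xj}{x^{(j)}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal rates for convex stochastic compositions\\ with a non-smooth outer function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study the minimization of a convex objective obtained by applying a non-smooth outer function to the expectation of a smooth inner function. Giovannelli, Tan, and Vicente proved a rate of $1/T^{1/4}$ after $T$ samples, provided that the smoothed objective is convex and admits unbiased gradient estimates. We improve this rate and remove the unbiasedness requirement. For a scalar inner function, which is the case they develop, we obtain $1/T^{1/2}$ for every Lipschitz outer function, assuming convexity of the objective alone. For a vector-valued inner function with Lipschitz Jacobian and a convex outer smoothing, we obtain $1/T^{1/3}$ if the smoothed objective is convex, and $1/T^{1/4}$ if only the objective is. The bounds involve neither dimensions nor logarithms, and no convex--concave reformulation is required. We prove matching lower bounds for all three rates.

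\section{Introduction}
Non-smooth functions of an expected value appear in risk-averse optimization, in penalty formulations of expectation constraints, and in fair machine learning. This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\X}~ f(x)\;=\;\phi(\psi(x)),\qquad \psi(x)\;=\;\E[\psi(x,\xi)],
\end{equation}
where $\X\subset\R^n$ is compact and convex, $\xi$ is a random vector, $\psi:\R^n\to\R^m$ is continuously differentiable, and $\phi:\R^m\to\R$ is a known Lipschitz function. A \emph{sample} at $x\in\X$ consists of $\psi(x,\xi)$ and its Jacobian $J(x,\xi)$, for a new independent realization of $\xi$. We ask how small $\E[f(\hat x)]-\min_\X f$ can be made with $T$ samples when $f$ is convex.

Convexity of $f$ need not come from convexity of its layers. An example is $f(x)=|(c^\top x)^3|$ with $\phi=|\cdot|$, for which the saddle function $y\psi(x)$, $|y|\le1$, is not convex in $x$. In another example, $\psi(x)=1/(1+e^{-c^\top x})$ is a success probability, and $\phi$ measures the absolute deviation of its log-odds from a target. Here neither layer need be convex.

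\subsection{Short review of rates for convex compositional problems}
For a smooth outer function, Wang et al.~\cite{WFL} proved the rate $T^{-1/4}$ using only convexity of the composition. Jiang et al.~\cite{J22,J26} obtain $T^{-1/2}$ with variance reduction when all layers are smooth. These bounds depend on the Lipschitz constant of $\nabla\phi$.

For a non-smooth outer function, the known faster rates ask for more than convexity of $f$. Stochastic saddle-point methods give $T^{-1/2}$ when there is a convex--concave reformulation~\cite{NJLS}. Zhang and Lan~\cite{ZL} obtain $T^{-1/2}$ when each layer is convex and $\phi$ is nondecreasing (or $\psi$ is affine); see also~\cite{WY}. Chayti and Fakhouri~\cite{CF} obtain $T^{-1/3}$ without projections, assuming that $\phi$ is convex and $\phi(\psi(w)+J(w)(x-w))\le f(x)$ for all $w,x$, where $J$ is the Jacobian of $\psi$. The example $|x^3|$ on $[-1,1]$ violates each of these conditions. Stochastic prox-linear methods~\cite{ZX} do not need them, but their guarantees concern stationarity.

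\subsection{Rates obtained with smoothing functions}
The closest work to ours is that of Giovannelli, Tan, and Vicente~\cite{GTV}. They replace $\phi$ by a smoothing function $\pt(\cdot,\mu)$ and take stochastic gradient steps on $\ft(x,\mu)=\pt(\psi(x),\mu)$. Their main result, \cite[Theorem~3.1]{GTV}, gives the rate $T^{-1/4}$ if $\ft(\cdot,\mu)$ is convex, lies within $\mathcal O(\mu)$ of $f$, and has unbiased gradient estimates with second moment $\mathcal O(\mu^{-2})$. They apply it to~\eqref{prob} with $m=1$. There, unbiasedness is obtained by requiring $\pt'(\cdot,\mu)$ to be linear over the sampled values~\cite[Proposition~4.2]{GTV}.

For abstract gradient oracles with bias $\mu$ and variance $\mu^{-2}$, Hu et al.~\cite{HPGS} proved a lower bound of order $T^{-1/4}$. To go faster, we therefore work directly with the samples of the inner function.

\subsection{Optimal rates without convex layers---our contribution}
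Table~\ref{tab} lists our results. The first row improves $T^{-1/4}$ to $T^{-1/2}$ in the compositional setting of~\cite[Section~4]{GTV}, and drops both the unbiasedness of the smoothing gradient and the convexity of $\ft$. The second row keeps the convexity hypothesis of~\cite{GTV} and improves the rate for every $m$. The third row shows that, for general $m$, this hypothesis cannot be dropped without losing the improvement. To our knowledge, these upper bounds and the last two lower bounds are new. The first lower bound is classical~\cite{NY}.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Inner function & Outer function & Assumed convex & Rate & Theorem\\
\midrule
scalar & Lipschitz & $f$ & $T^{-1/2}$ & \ref{thm:scalar}\\
vector, Lipschitz Jacobian & Lipschitz, $\pt$ convex & $\ft(\cdot,\mu)$ & $T^{-1/3}$ & \ref{thm:vector}(i)\\
vector, Lipschitz Jacobian & Lipschitz, convex & $f$ & $T^{-1/4}$ & \ref{thm:vector}(iii)\\
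\bottomrule
\end{tabular}
\caption{Dimension-free rates for problem~\eqref{prob}. Each is optimal by Theorem~\ref{thm:lower}.}\label{tab}
\end{table}

Several of our tools are borrowed. Proposition~\ref{prop:scalar} is related to the inequalities used in quasi-convex minimization~\cite{HLS}. Sampling at running averages comes from~\cite{NS,C19}, and tracking the inner function through linearizations comes from~\cite{R21,ZL}. In particular, Algorithm~\ref{alg:vector} is close in form to the sequential dual method of~\cite{ZL}. Unbiased estimation of an increment by a gradient at a random point of a segment is used in~\cite{ZLJSJ,CMO,K26}. Our lower bounds use noise that reveals information with small probability, as in~\cite{NY,ACD}.

\section{Sampling and smoothing functions}\label{sec:setting}
In this section, we collect the basic assumptions. Vectors carry the Euclidean norm and matrices the spectral norm. The diameter of $\X$ is at most $D>0$, and $\Pi_\X$ is the projection onto $\X$. We write $f_*=\min_\X f$ and denote the set of minimizers by $\X_*$.

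Assumption~\ref{as:sample} concerns the inner function only. Its two moment bounds appear in~\cite{GTV} as Assumption~4.1 and in Appendix~C.

\begin{assumption}[Samples of the inner function]\label{as:sample}
There are $G>0$ and $\sigma\ge0$ such that, for all $x\in\X$,
\[
\E[J(x,\xi)]=J(x),\qquad \E[\|J(x,\xi)\|^2]\le G^2,\qquad \E[\|\psi(x,\xi)-\psi(x)\|^2]\le\sigma^2.
\]
\end{assumption}

By Jensen's inequality, $\psi$ is then $G$-Lipschitz on $\X$. Throughout the paper,
\[
R\;=\;GD+\sigma.
\]
Assumption~\ref{as:convex} is all that the scalar case requires of the objective. Its convexity requirement follows from the hypotheses of~\cite[Theorem~3.1]{GTV}, since a uniform limit of convex functions is convex.

\begin{assumption}[Convexity of the objective]\label{as:convex}
The function $\phi$ is $L$-Lipschitz on $\R^m$ for some $L>0$, and $f$ is convex on $\X$.
\end{assumption}

In the vector-valued case, we also use a smoothing function with the usual trade-off between accuracy and curvature (see~\cite{N05}).

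\begin{assumption}[Smoothing of the outer function]\label{as:smooth}
For all $\mu>0$, the function $\pt(\cdot,\mu)$ has an $(L/\mu)$-Lipschitz gradient, and for all $y\in\R^m$,
\[
\|\nabla\pt(y,\mu)\|\le L,\qquad |\pt(y,\mu)-\phi(y)|\le L\mu.
\]
\end{assumption}

Using one constant $L$ loses no generality, because $L$ can be enlarged. The smoothings of the absolute value and of the hinge loss in~\cite{GTV} satisfy this assumption. For any convex $L$-Lipschitz $\phi$, so does the Moreau envelope $\min_u\{\phi(u)+\frac{L}{2\mu}\|u-y\|^2\}$, which is also convex.

\begin{remark}
The objective $\E[\phi(\psi(x,\xi))]$ is also treated in~\cite{GTV}. Its chain-rule estimator is unbiased and, under Assumptions~\ref{as:sample} and~\ref{as:smooth}, has second moment at most $L^2G^2$ for every $\mu$. If the smoothed objective is convex, the classical analysis~\cite{NJLS} with $\mu=T^{-1/2}$ already gives $T^{-1/2}$. For this reason we only study~\eqref{prob}.
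\end{remark}

\section{Case of a scalar inner function}
\subsection{Algorithm}
Let $m=1$, and write $\nabla\psi=J^\top$. The scalar $\phi'(\psi(x))$ is hard to estimate, and Algorithm~\ref{alg:scalar} does not try to do so. It runs stochastic gradient descent and ascent on $\psi$, ignoring $\phi$. We will show that the segment between the two outputs contains a near-minimizer of $f$. The algorithm then estimates $\psi$ along the whole segment by integrating sampled gradients.

\begin{algorithm}[H]
\caption{Bracketing stochastic gradient method}\label{alg:scalar}
\smallskip
\textbf{Input:} $x_1\in\X$ and $N\ge1$. Set $\alpha=D/(G\sqrt N)$ and $x_1^-=x_1^+=x_1$.

\smallskip
\textbf{Step 1.} For $k=1,\dots,N$ and both signs, set $x_{k+1}^\pm=\Pi_\X(x_k^\pm\pm\alpha\nabla\psi(x_k^\pm,\xi_k^\pm))$.

\smallskip
\textbf{Step 2.} Draw $\kappa$ uniformly from $\{1,\dots,N\}$. Set $a=x_\kappa^-$, $b=x_\kappa^+$, and $p_t=a+\frac tN(b-a)$ for $t\in[0,N]$.

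\smallskip
\textbf{Step 3.} Set $q_0=\frac1N\sum_{i=1}^N\psi(a,\xi_i')$. For $i=1,\dots,N$, draw $\theta_i$ uniformly from $[i-1,i]$ and set
\[
q_i=q_{i-1}+\tfrac1N\langle\nabla\psi(p_{\theta_i},\xi_i''),b-a\rangle.
\]
\textbf{Output:} $\hat x=p_i$, where $i$ minimizes $\phi(q_i)$ over $\{0,\dots,N\}$.
\smallskip
\end{algorithm}

\subsection{Rate in the scalar case}
Since $\X_*$ is compact and convex, $\psi(\X_*)$ is an interval $[\underline t,\overline t]$. Since $f$ depends on $x$ only through $\psi(x)$, every $x\in\X$ with $\psi(x)\in[\underline t,\overline t]$ is a minimizer. Proposition~\ref{prop:scalar} shows that, above this interval, $L\nabla\psi$ can play the role of a subgradient of $f$.

\begin{proposition}\label{prop:scalar}
Let $m=1$ and let Assumption~\ref{as:convex} hold. If $x\in\X$ and $\psi(x)>\overline t$, then
\[
f(x)-f_*\;\le\;L\langle\nabla\psi(x),x-x_*\rangle\qquad\text{for all }x_*\in\X_*.
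\]
\end{proposition}
\begin{proof}
Let $x(s)=x+s(x_*-x)$. Since $x\notin\X_*$, convexity gives
\[
f(x)-f(x(s))\;\ge\; s(f(x)-f_*)\;>\;0,\qquad s\in(0,1].
\]
Hence the continuous function $\psi(x)-\psi(x(s))$ has no zero on $(0,1]$. It is positive at $s=1$, and therefore on all of $(0,1]$. The Lipschitz continuity of $\phi$ now yields $s(f(x)-f_*)\le L(\psi(x)-\psi(x(s)))$. We divide by $s$ and let $s\downarrow0$.
\end{proof}

The descent run may jump over the optimal interval and then move away from $\X_*$. We will therefore measure its distance to a sublevel set of $\psi$.

\begin{theorem}[Convergence rate in the scalar case]\label{thm:scalar}
Let $m=1$. Under Assumptions~\ref{as:sample} and~\ref{as:convex}, Algorithm~\ref{alg:scalar} uses $T=4N$ samples and satisfies
\[
\E[f(\hat x)]-f_*\;\le\;\frac{L(7GD+2\sigma)}{\sqrt N}\;\le\;\frac{14LR}{\sqrt T}.
\]
\end{theorem}
\begin{proof}
First, we analyze the descent run. Define
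\[
S=\{x\in\X:\psi(x)\le\overline t\},\qquad \Delta^-(x)=(f(x)-f_*)\mathbf 1_{\{\psi(x)>\overline t\}}.
\]
Fix $x\in\X$, and let $\bar x$ be a point of the nonempty compact set $S$ nearest to $x$. If $x\notin S$, then $\psi(\bar x)=\overline t$, since otherwise the segment $[\bar x,x]$ would contain a point of $S$ nearer to $x$. In that case $\bar x\in\X_*$ and Proposition~\ref{prop:scalar} applies. If $x\in S$, then $\bar x=x$. In both cases $\Delta^-(x)\le L\langle\nabla\psi(x),x-\bar x\rangle$. As $\Pi_\X$ is non-expansive and $\bar x\in\X$,
\begin{align*}
\E[\dist(\Pi_\X(x-\alpha\nabla\psi(x,\xi)),S)^2]
&\le\E[\|x-\bar x-\alpha\nabla\psi(x,\xi)\|^2]\\
&\le\dist(x,S)^2-\frac{2\alpha}{L}\Delta^-(x)+\alpha^2G^2.
\end{align*}
Applying this at $x_1^-,\dots,x_N^-$, taking expectations, and summing, we obtain
\[
\E[\Delta^-(a)]\;\le\;L\Big(\frac{D^2}{2\alpha N}+\frac{\alpha G^2}{2}\Big)\;=\;\frac{LGD}{\sqrt N}.
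\]
The same argument for the inner function $-\psi$ and the outer function $t\mapsto\phi(-t)$ gives $\E[\Delta^+(b)]\le LGD/\sqrt N$, where $\Delta^+(x)=(f(x)-f_*)\mathbf 1_{\{\psi(x)<\underline t\}}$.

Next, we claim that
\begin{equation}\label{eq:segment}
\min_{[a,b]}f-f_*\;\le\;\Delta^-(a)+\Delta^+(b).
\end{equation}
If $\psi(a)>\overline t$ or $\psi(b)<\underline t$, this follows by evaluating $f$ at that endpoint. Otherwise $\psi(a)\le\overline t$ and $\psi(b)\ge\underline t$. The interval $\psi([a,b])$ then meets $[\underline t,\overline t]$, so the left-hand side is zero.

Finally, we condition on $a$ and $b$. The increments $q_i-q_{i-1}$ are independent, have means $\psi(p_i)-\psi(p_{i-1})$, and have variances at most $G^2D^2/N^2$. Let $Z=\max_{0\le i\le N}|q_i-\psi(p_i)|$. The variance bound on $q_0$ and Doob's $L^2$ maximal inequality give
\[
\E[Z]\;\le\;\frac{\sigma+2GD}{\sqrt N}.
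\]
Since $\phi$ is $L$-Lipschitz and $f$ is $LG$-Lipschitz,
\[
f(\hat x)\;\le\;\min_if(p_i)+2LZ\;\le\;\min_{[a,b]}f+\frac{LGD}{N}+2LZ.
\]
Taking expectations and using~\eqref{eq:segment} completes the proof.
\end{proof}

\section{Case of a vector-valued inner function}
\subsection{Algorithm and assumptions}
For general $m$, the values of $\psi$ are no longer ordered, and we return to smoothing. Algorithm~\ref{alg:vector} takes smoothing gradient steps on an auxiliary sequence $z_k$ and samples near its weighted average $x_k$. This average moves slowly, which allows $y_k$ to track $\psi(x_k)$ with error of order $k^{-1/2}$. We use the weights $A_k=k(k+1)/2$, so that $A_0=0$ and $A_k=A_{k-1}+k$.

\begin{algorithm}[H]
\caption{Smoothing stochastic gradient method with tracking}\label{alg:vector}
\smallskip
\textbf{Input:} $x_0\in\X$, $T\ge2$, and $\mu>0$. Set $K=T-1$, $z_1=x_0$, $y_0=\psi(x_0,\xi_0)$, $Q=\sum_{k=1}^Kk^2$, and $\eta=D/(LG\sqrt Q)$.

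\smallskip
\textbf{For} $k=1,\dots,K$ \textbf{do}

\smallskip
\quad\textbf{Step 1.} Draw $\theta_k$ uniformly from $(0,k]$ and take one sample at $w_k=\dfrac{A_{k-1}x_{k-1}+\theta_kz_k}{A_{k-1}+\theta_k}$.

\smallskip
\quad\textbf{Step 2.} Set $v_k=\psi(w_k,\xi_k)+J(w_k,\xi_k)(z_k-w_k)$ and $g_k=J(w_k,\xi_k)^\top\nabla\pt(y_{k-1},\mu)$.

\smallskip
\quad\textbf{Step 3.} Update
\[
x_k=\frac{A_{k-1}x_{k-1}+kz_k}{A_k},\qquad y_k=\frac{A_{k-1}y_{k-1}+kv_k}{A_k},\qquad z_{k+1}=\Pi_\X(z_k-\eta kg_k).
\]
\textbf{End do}

\smallskip
\textbf{Output:} $\hat x=x_K$.
\smallskip
\end{algorithm}

We will use two further assumptions, separately or together. Assumption~\ref{as:ftilde} is the convexity hypothesis of~\cite[Theorem~3.1]{GTV}. Our upper bounds use it only at the value of $\mu$ given to the algorithm.

\begin{assumption}[Convexity of the smoothed objective]\label{as:ftilde}
For all $\mu>0$, the function $\ft(\cdot,\mu)=\pt(\psi(\cdot),\mu)$ is convex on $\X$.
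\end{assumption}

Assumption~\ref{as:curv} is the standard structure of prox-linear methods. It imposes no convexity on $\psi$ and no monotonicity on $\phi$.

\begin{assumption}[Convex outer and smooth inner function]\label{as:curv}
For all $\mu>0$, the function $\pt(\cdot,\mu)$ is convex. The Jacobian $J$ of the mean $\psi$ is $\beta$-Lipschitz on $\X$. We write $B=\beta D^2$.
\end{assumption}

Since $\mu$ is fixed during a run, the proofs in this section omit it from $\pt$ and $\ft$.

\subsection{About stochasticity}
The random choice of $w_k$ makes the weighted tracking error a martingale, whatever the curvature of $\psi$. This leads to the following bounds.

\begin{proposition}\label{prop:track}
Under Assumption~\ref{as:sample}, one has $\E[\|y_k-\psi(x_k)\|^2]\le2R^2/(k+1)$ for $0\le k\le K$. Moreover, for $1\le k\le K$,
\[
\E[\|v_k-y_{k-1}\|^2]\le6R^2,\qquad \E[\|y_{k-1}-\psi(w_k)\|^2]\le\frac{6R^2}{k}.
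\]
\end{proposition}
\begin{proof}
Let $\F_{k-1}$ be the history before $\theta_k$ is drawn, and let $w(\theta)$ be the value of $w_k$ when $\theta_k=\theta$. Since $w'(\theta)=(z_k-w(\theta))/(A_{k-1}+\theta)$, we have
\[
\frac{d}{d\theta}\big[(A_{k-1}+\theta)\psi(w(\theta))\big]=\psi(w(\theta))+J(w(\theta))(z_k-w(\theta)).
\]
Integration over $(0,k]$ gives $k\,\E[v_k|\F_{k-1}]=A_k\psi(x_k)-A_{k-1}\psi(x_{k-1})$. Therefore
\begin{equation}\label{eq:mart}
A_k(y_k-\psi(x_k))\;=\;\sum_{i=1}^ki\,(v_i-\E[v_i|\F_{i-1}]).
\end{equation}

The point $w_k$ lies on the segment $[x_{k-1},z_k]$. By Minkowski's inequality,
\begin{equation}\label{eq:v}
\E[\|v_k-\psi(x_{k-1})\|^2\,|\,\F_{k-1},\theta_k]^{1/2}\le\sigma+G\|w_k-x_{k-1}\|+G\|z_k-w_k\|\le R.
\end{equation}
Thus the variance of $v_k$ given $\F_{k-1}$ is at most $R^2$. For $k\ge1$, the first claim follows from~\eqref{eq:mart} and
\begin{equation}\label{eq:weights}
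\frac1{A_k^2}\sum_{i=1}^ki^2\;=\;\frac{2(2k+1)}{3k(k+1)}\;\le\;\frac2{k+1}.
\end{equation}
For $k=0$ it follows from $\sigma\le R$.

For the other two claims, we combine the first one at index $k-1$ with~\eqref{eq:v} and with
\[
\|\psi(w_k)-\psi(x_{k-1})\|\le\frac{2GD}{k+1}\le\frac R{\sqrt k},
\]
respectively. Minkowski's inequality and $(1+\sqrt2)^2\le6$ give the stated constants.
\end{proof}

\subsection{About convexity}
A tracking error $e$ can change the smoothing gradient by an amount of order $e/\mu$. That estimate only leads to $T^{-1/4}$. Part~(i) below shows that the effect on the lower model of the objective is of order $e/\sqrt\mu$, and this is the source of the faster rate.

\begin{proposition}\label{prop:model}
Let Assumptions~\ref{as:convex} and~\ref{as:smooth} hold. Given $w\in\X$ and $y\in\R^m$, set $e=\|y-\psi(w)\|$ and
\begin{equation}\label{eq:ell}
\ell(x)=\pt(y,\mu)+\langle\nabla\pt(y,\mu),\,\psi(w)+J(w)(x-w)-y\rangle.
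\end{equation}
Then $\ell(x)\le f(x)+L\mu+L\,\Gamma(e)$ for all $x\in\X$, where one can take
\begin{enumerate}
\item[(i)] $\Gamma(e)=e\sqrt{B/\mu}$ under Assumptions~\ref{as:ftilde} and~\ref{as:curv};
\item[(ii)] $\Gamma(e)=(e^2/2+GDe)/\mu$ under Assumption~\ref{as:ftilde};
\item[(iii)] $\Gamma(e)=e\sqrt{B/\mu}+2\sqrt{B\mu}$ under Assumption~\ref{as:curv}.
\end{enumerate}
In~(ii), $G$ is any bound on $\|J(w)\|$.
\end{proposition}
\begin{proof}
The Lipschitz continuity of $\nabla\pt$ gives
\begin{equation}\label{eq:close}
|\ell(w)-\ft(w)|\le\frac{Le^2}{2\mu},\qquad \|\nabla\ell-\nabla\ft(w)\|\le\frac{Le}{\mu}\|J(w)\|.
\end{equation}
Part~(ii) follows from~\eqref{eq:close}, the gradient inequality for $\ft$ at $w$, and $\ft\le f+L\mu$.

Now let Assumption~\ref{as:curv} hold. For all $u\in\X$,
\[
\ell(u)\;\le\;\pt(\psi(w)+J(w)(u-w))\;\le\;\ft(u)+\frac{L\beta}2\|u-w\|^2.
\]
Let $F$ be a convex function on $\X$ with $F\ge\ft$ and $F(w)-\ell(w)\le\delta$, where $\delta\ge0$. Since $F-\ell$ is convex, for all $\lambda\in(0,1]$ we have
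\[
-\tfrac12LB\lambda^2\;\le\;(F-\ell)(w+\lambda(x-w))\;\le\;(1-\lambda)\delta+\lambda(F-\ell)(x).
\]
It follows that
\begin{equation}\label{eq:sqrt}
\ell(x)-F(x)\;\le\;\inf_{0<\lambda\le1}\Big\{\frac{1-\lambda}{\lambda}\delta+\frac{LB\lambda}2\Big\}\;\le\;\sqrt{2LB\delta}.
\end{equation}
For the last inequality, take $\lambda=1$ if $2\delta\ge LB$, take $\lambda=\sqrt{2\delta/(LB)}$ if $0<2\delta<LB$, and let $\lambda\downarrow0$ if $\delta=0$.

For part~(i), we apply~\eqref{eq:sqrt} with $F=\ft$ and $\delta=Le^2/(2\mu)$. For part~(iii), we apply it with $F=f+L\mu$ and $\delta=Le^2/(2\mu)+2L\mu$. Both choices are admissible by~\eqref{eq:close} and $|\ft-f|\le L\mu$.
\end{proof}

\subsection{Rate in the vector-valued case}
We now combine the two propositions. The quantity that we telescope is $\pt(y_k)$, the smoothing function at the tracked value. In this way, the error of Proposition~\ref{prop:model} enters iteration $k$ with weight $k$ only, and never with the accumulated weight $A_k$.

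\begin{theorem}[Convergence rate in the vector-valued case]\label{thm:vector}
Let Assumptions~\ref{as:sample}--\ref{as:smooth} hold. Algorithm~\ref{alg:vector} uses $T$ samples and has the following guarantees.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{as:ftilde} and~\ref{as:curv}, with $\mu=R/\sqrt T+(BR^2/T)^{1/3}$,
\[
\E[f(\hat x)]-f_*\;\le\;6L\Big(\frac{BR^2}{T}\Big)^{1/3}+\frac{17LR}{\sqrt T}.
\]
\item[(ii)] Under Assumption~\ref{as:ftilde}, with $\mu=R/T^{1/4}$,
\[
\E[f(\hat x)]-f_*\;\le\;\frac{27LR}{T^{1/4}}.
\]
\item[(iii)] Under Assumption~\ref{as:curv}, with $\mu=R/\sqrt T$,
\[
\E[f(\hat x)]-f_*\;\le\;\frac{6L\sqrt{BR}}{T^{1/4}}+\frac{17LR}{\sqrt T}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $x_*\in\X_*$ and put $\varepsilon=R/\sqrt T$. Let $\ell_k$ be the function~\eqref{eq:ell} for $(w,y)=(w_k,y_{k-1})$, and let $e_k=\|y_{k-1}-\psi(w_k)\|$.

First, note that $y_k-y_{k-1}=(k/A_k)(v_k-y_{k-1})$ and $k^2/(2A_k)\le1$. The quadratic upper bound for $\pt$ at $y_{k-1}$, multiplied by $A_k$, gives
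\begin{equation}\label{eq:step}
\begin{aligned}
A_k\pt(y_k)-A_{k-1}\pt(y_{k-1})\;\le\;{}& k\big[\pt(y_{k-1})+\langle\nabla\pt(y_{k-1}),v_k-y_{k-1}\rangle\big]\\
&+\frac L\mu\|v_k-y_{k-1}\|^2.
\end{aligned}
\end{equation}
Given $\F_{k-1}$ and $\theta_k$, the expression in square brackets has expectation
\[
\ell_k(z_k)=\ell_k(x_*)+\E[\langle g_k,z_k-x_*\rangle\,|\,\F_{k-1},\theta_k].
\]

Next, the update of $z_k$ satisfies
\[
\|z_{k+1}-x_*\|^2\le\|z_k-x_*\|^2-2\eta k\langle g_k,z_k-x_*\rangle+\eta^2k^2\|g_k\|^2,
\]
and $\E[\|g_k\|^2]\le L^2G^2$. Summing and using~\eqref{eq:weights}, we obtain
\begin{equation}\label{eq:regret}
\frac1{A_K}\sum_{k=1}^Kk\,\E[\langle g_k,z_k-x_*\rangle]\;\le\;\frac{LGD\sqrt Q}{A_K}\;\le\;\sqrt2L\varepsilon.
\end{equation}

We now sum~\eqref{eq:step} over $k$, take expectations, and divide by $A_K$. By~\eqref{eq:regret}, Proposition~\ref{prop:track}, and $K/A_K=2/T$,
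\[
\E[\pt(y_K)]\;\le\;\sum_{k=1}^K\frac k{A_K}\E[\ell_k(x_*)]+\sqrt2L\varepsilon+\frac{12L\varepsilon^2}{\mu}.
\]
Proposition~\ref{prop:track} also gives $\E[f(x_K)]\le\E[\pt(y_K)]+L\mu+\sqrt2L\varepsilon$. Together with Proposition~\ref{prop:model}, this yields
\begin{equation}\label{eq:master}
\frac{\E[f(\hat x)]-f_*}{L}\;\le\;2\mu+3\varepsilon+\frac{12\varepsilon^2}\mu+\sum_{k=1}^K\frac k{A_K}\E[\Gamma(e_k)].
\end{equation}

Finally, Proposition~\ref{prop:track} and Jensen's inequality show that
\[
\sum_{k=1}^K\frac k{A_K}\E[e_k^2]\le12\varepsilon^2,\qquad \sum_{k=1}^K\frac k{A_K}\E[e_k]\le4\varepsilon.
\]
In the three cases, the last term of~\eqref{eq:master} is therefore at most
\[
4\varepsilon\sqrt{B/\mu},\qquad \frac{6\varepsilon^2+4R\varepsilon}{\mu},\qquad 4\varepsilon\sqrt{B/\mu}+2\sqrt{B\mu},
\]
respectively. Substituting the three values of $\mu$ gives the three bounds.
\end{proof}

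\section{Optimality of the rates}
In this section, $\X$ is the unit ball and $L=G=\sigma=1$. We consider three classes of problems, with unrestricted dimensions unless stated otherwise:
\begin{itemize}
\item $\Pcal_1$: the problems with $m=1$ that satisfy Assumptions~\ref{as:sample} and~\ref{as:convex};
\item $\Pcal(\beta)$: the problems that satisfy Assumptions~\ref{as:sample}--\ref{as:smooth} and~\ref{as:curv};
\item $\Pcal_c(\beta)$: the problems in $\Pcal(\beta)$ that also satisfy Assumption~\ref{as:ftilde}.
\end{itemize}
A method knows $\X$, $\phi$, $\pt$, and the constants, and it may be randomized. It takes $T$ samples at adaptively chosen points of $\X$ and returns $\hat x\in\X$. We denote by $\mathcal E_T(\Pcal)$ the infimum, over all methods, of the worst value of $\E[f(\hat x)]-f_*$ on the class $\Pcal$.

\begin{theorem}[Minimax rates]\label{thm:lower}
For all $T\ge4$ and $\beta\ge0$, up to absolute constant factors,
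\begin{align*}
\mathcal E_T(\Pcal_1)&\;\asymp\;T^{-1/2},\\
\mathcal E_T(\Pcal_c(\beta))&\;\asymp\;T^{-1/2}+\min\{(\beta/T)^{1/3},\,T^{-1/4}\},\\
\mathcal E_T(\Pcal(\beta))&\;\asymp\;T^{-1/2}+\min\{\beta^{1/2}T^{-1/4},\,1\}.
\end{align*}
\end{theorem}

Thus Theorem~\ref{thm:vector} also has the right dependence on $\beta$, and some bound on the curvature of $\psi$ is needed to improve on $T^{-1/4}$ for general $m$. The upper bounds follow from Theorems~\ref{thm:scalar} and~\ref{thm:vector} and from $f-f_*\le LGD$. The rest of the section proves the lower bounds.

\subsection{About stochasticity}
Each hard family has one unknown coordinate $j$ along which the objective decreases. We write $\xj$ for the $j$-th coordinate of $x$ and $\ej$ for the $j$-th unit vector, and we fix
\[
\tau=\frac1{144(1+\beta)\sqrt T},\qquad n=\Big\lceil\frac{8(T+1)}{\tau^2}\Big\rceil.
\]
Proposition~\ref{prop:hide} gives conditions under which noise can conceal $j$.

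\begin{proposition}\label{prop:hide}
Let $\psi_0,\dots,\psi_n:\R^n\to\R^m$ be continuously differentiable, and let $a_1,\dots,a_n$ be affine maps. Suppose that, on $\X$,
\begin{enumerate}
\item[(a)] the Jacobians of $\psi_0,\dots,\psi_n$ are $\beta$-Lipschitz and have norm at most $1/2$;
\item[(b)] each $a_j$ and its Jacobian have norm at most $1/(12\sqrt T)$;
\item[(c)] each $d_j=\psi_j-\psi_0-a_j$ vanishes, together with its Jacobian, where $\xj=0$.
\end{enumerate}
Then there are random functions $\psi_j(x,\xi)$, $1\le j\le n$, with means $\psi_j$ that satisfy Assumption~\ref{as:sample} with $G=\sigma=1$ and have the following property. For every method there is a $j$ such that, on samples of $\psi_j$, the output satisfies $|\hat x^{(j)}|\le1/2$ with probability at least $3/4$.
\end{proposition}
\begin{proof}
Let $\omega:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, equal to $0$ outside $(-2,2)$, and such that $|\omega'|\le2$. Define
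\[
b_j(x)=a_j(x)+\omega(\xj/\tau)\,d_j(x).
\]
Setting $\xj$ to zero keeps a point in $\X$. By (a) and (c), we then have $\|d_j(x)\|\le\beta(\xj)^2$, and the Jacobian of $d_j$ has norm at most $2\beta|\xj|$. The second term of $b_j$ and its Jacobian are thus bounded by $4\beta\tau^2$ and $12\beta\tau$. By (b), both $b_j$ and its Jacobian have norm at most $1/(6\sqrt T)$ on $\X$.

Let $\xi\in\{0,1\}$ equal $1$ with probability $p=1/(8T)$, and set
\[
\psi_j(x,\xi)=\psi_j(x)+(\xi/p-1)\,b_j(x).
\]
The added term and its Jacobian have mean zero and root mean square at most $\sqrt{8T}/(6\sqrt T)<1/2$. Hence Assumption~\ref{as:sample} holds. If $\xi=0$ and $|\xj|<\tau$, the sample equals the exact value and Jacobian of $\psi_0$ at $x$.

Now run the method on exact values and Jacobians of $\psi_0$. Let $I$ be the set of indices $j$ such that one of its $T$ sample points, or its output, has $|\xj|\ge\tau$. These points lie in the unit ball, so $|I|\le(T+1)/\tau^2\le n/8$. Some fixed $j$ therefore belongs to $I$ with probability at most $1/8$. Run the method on samples of this $\psi_j$ with the same internal randomness. With probability at least $1-1/8-Tp=3/4$, we have $j\notin I$ and all $T$ realizations of $\xi$ are zero. On this event the two runs coincide, by induction on the samples, and $|\hat x^{(j)}|<\tau\le1/2$.
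\end{proof}

As a first application, take $m=1$, $\phi(t)=\pt(t,\mu)=t$, $\psi_0=0$, and $\psi_j(x)=a_j(x)=-\xj/(12\sqrt T)$. These problems belong to all three classes, so in each of them
\begin{equation}\label{eq:classical}
\mathcal E_T\;\ge\;\frac1{32\sqrt T}.
\end{equation}

\subsection{Lower bound with a convex smoothed objective}
In the next family, the samples typically miss a constant shift of $\psi$ of size $T^{-1/2}$. The curvature of the outer function turns this shift into a much larger slope of $f$.

\begin{proposition}\label{prop:third}
There is an absolute constant $c>0$ such that, for $\beta\ge T^{-1/2}$,
\[
\mathcal E_T(\Pcal_c(\beta))\;\ge\;c\min\{(\beta/T)^{1/3},\,T^{-1/4}\}.
\]
\end{proposition}
\begin{proof}
Fix a smooth convex function $h:\R\to\R$ with $h=0$ on $(-\infty,2]$ and $h'=1$ on $[3,\infty)$. Then $0\le h'\le1$, the functions $h''$ and $h'''$ are bounded, and
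\begin{equation}\label{eq:h}
(t-3)_+\le h(t)\le(t-2)_+.
\end{equation}
The constants $C_1$ and $C_2$ below depend only on $h$.

\emph{The inner functions.} Let $r=\max\{T^{-1/4},(\beta\sqrt T)^{-1/3}\}\le1$ and $P_jx=x-\xj\ej$. Define
\[
\rho(x)=\sqrt{1+\|x\|^2/r^2},\qquad \chi(x)=(1-h'(\rho(x)))\frac xr,\qquad F_j(x)=h(\rho(P_jx)+\xj)-\xj.
\]
The map $\chi$ vanishes where $\rho\ge3$, so $\|\chi\|\le3$. The function $F_j$ is convex, and
\begin{equation}\label{eq:F}
F_j(x)\ge-\xj,\qquad F_j(\ej)=-1.
\end{equation}
For $1\le j\le n$, set
\begin{align*}
U_j&=\chi-r\ej,& V_j&=F_j-\tfrac12\|U_j\|^2,\\
U_0&=\chi,& V_0&=h(\rho)-\tfrac12\|\chi\|^2-\tfrac12r^2.
\end{align*}
In every dimension, the gradient and Hessian of $z\mapsto\sqrt{1+\|z\|^2}$ have norm at most $1$. Also, $\|U_j\|\le4$, and the factor $1-h'(\rho(x))$ vanishes with its derivatives where $\|x/r\|\ge3$. By the chain and product rules, the first and second derivatives of $(U_j,V_j)$, $0\le j\le n$, have operator norms at most $C_1/r$ and $C_1/r^2$. We may assume $C_1\ge6$. Put
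\[
\lambda=\frac1{2C_1r\sqrt T}=\frac1{2C_1}\min\{T^{-1/4},(\beta/T)^{1/3}\},\qquad \psi_j=\lambda(U_j,V_j),\qquad a_j=(-\lambda r\ej,0).
\]
Condition~(a) of Proposition~\ref{prop:hide} follows from $r^2\sqrt T\ge1$ and $r^3\sqrt T\ge1/\beta$, and condition~(b) follows from $C_1\ge6$. For~(c), we have $d_j=(0,\lambda(V_j-V_0))$, where
\[
V_j(x)-V_0(x)=h(\rho(P_jx)+\xj)-h(\rho(x))-h'(\rho(x))\,\xj.
\]
Where $\xj=0$, the functions $\rho\circ P_j$ and $\rho$ have the same value and gradient. The displayed function and its gradient therefore vanish there.

\emph{The outer function and its smoothing.} Let $H(U)=\frac12\|U\|^2$ if $\|U\|\le4$, and $H(U)=4\|U\|-8$ otherwise. For $(U,V)\in\R^n\times\R$, define
\[
\Phi(U,V)=H(U)+h(V+12),\qquad
\Phi_s(U,V)=\begin{cases}\Phi(U,V),&0<s<1,\\[1mm] 8s\,h\big(\frac{\|U\|}{2s}\big)+s\,h\big(\frac Vs\big),&s\ge1.\end{cases}
\]
These functions are convex and have gradients of norm at most $5$. For $s\ge1$, the first term of $\Phi_s$ vanishes on $\|U\|\le4s$, so its Hessian has norm at most $(2\sup h''+1)/s$. By~\eqref{eq:h}, $\Phi$ is within $10$ of $4\|U\|+V_+$, and for $s\ge1$, $\Phi_s$ is within $27s$ of the same function. Hence there is $C_2\ge37$ such that, for all $s>0$, the gradient $\nabla\Phi_s$ is $(C_2/s)$-Lipschitz and $|\Phi_s-\Phi|\le C_2s$. The convex functions
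\[
\phi(y)=\frac\lambda{C_2}\Phi(y/\lambda),\qquad \pt(y,\mu)=\frac\lambda{C_2}\Phi_{\mu/\lambda}(y/\lambda)
\]
are thus $1$-Lipschitz and satisfy Assumption~\ref{as:smooth} with $L=1$. They do not depend on $j$.

\emph{Convexity of the compositions.} Let $j\ge1$. On $\X$, we have $\|U_j\|\le4$ and $V_j\ge-9$. Therefore
\begin{equation}\label{eq:comp}
\Phi(U_j,V_j)=\tfrac12\|U_j\|^2+V_j+9+h(3)=F_j+9+h(3).
\end{equation}
This proves that $f$ is convex, and that $\ft(\cdot,\mu)$ is convex for $\mu<\lambda$. For $s\ge1$, we claim that on $\X$
\[
\Phi_s(U_j,V_j)=s\,h(V_j/s)=s\,h\big((F_j-r^2/2)/s\big).
\]
The first equality holds because $\|U_j\|\le4s$. Where $\rho(x)\ge3$, the second holds because $V_j=F_j-r^2/2$. Where $\rho(x)<3$, inequality~\eqref{eq:h} gives $V_j\le F_j\le\max\{\rho(P_jx)-2,-\xj\}\le1$, so both sides are zero. Since $h$ is convex and nondecreasing, $\ft(\cdot,\mu)$ is also convex for $\mu\ge\lambda$.

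With the noise of Proposition~\ref{prop:hide}, all $n$ problems thus belong to $\Pcal_c(\beta)$. By~\eqref{eq:F} and~\eqref{eq:comp}, an output with $|\hat x^{(j)}|\le1/2$ has error at least $\lambda/(2C_2)$ on problem $j$. We conclude that $\mathcal E_T(\Pcal_c(\beta))\ge3\lambda/(8C_2)$.
\end{proof}

For $\beta<T^{-1/2}$, one has $(\beta/T)^{1/3}<T^{-1/2}$, and~\eqref{eq:classical} already gives the required bound.

\subsection{Lower bound with only a convex objective}
Without Assumption~\ref{as:ftilde}, a shift of the same size can decide which component of a maximum is active.

\begin{proposition}\label{prop:quarter}
For all $\beta>0$, one has $\mathcal E_T(\Pcal(\beta))\ge\frac3{112}\min\{\beta^{1/2}T^{-1/4},1\}$.
\end{proposition}
\begin{proof}
Set $\lambda=\frac17\min\{\beta^{1/2}T^{-1/4},1\}$, $r=1/(24\lambda\sqrt T)$, and $s(t)=\lambda r\sin(t/r)$. With $u(x)=-(s(x^{(1)}),\dots,s(x^{(n)}))$, define
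\[
\psi_0(x)=(u(x),0),\qquad \psi_j(x)=\big(u(x)+2\lambda r\ej,\;s(\xj)-\lambda\xj\big),\qquad a_j=(2\lambda r\ej,0).
\]
The Jacobians have norm at most $3\lambda\le1/2$ and Lipschitz constant at most $2\lambda/r=48\lambda^2\sqrt T\le\beta$. Also, $\|a_j\|=1/(12\sqrt T)$, and $s(t)-\lambda t$ vanishes with its derivative at $t=0$. Hence Proposition~\ref{prop:hide} applies.

Let $\phi(U,V)=\frac12(\max_iU^{(i)}+V)$, which is convex and $1$-Lipschitz, and let $\pt$ be its Moreau envelope. Since $|s|\le\lambda r$, the maximum in $\phi(\psi_j(x))$ is always attained at $i=j$. It follows that
\[
\phi(\psi_j(x))=\lambda r-\tfrac12\lambda\xj,
\]
which is affine. The problems therefore belong to $\Pcal(\beta)$. An output with $|\hat x^{(j)}|\le1/2$ has error at least $\lambda/4$, so $\mathcal E_T(\Pcal(\beta))\ge3\lambda/16$.
\end{proof}

Inequality~\eqref{eq:classical} and Propositions~\ref{prop:third} and~\ref{prop:quarter} complete the proof of Theorem~\ref{thm:lower}.

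\section{Conclusions and future works}
We determined the optimal dimension-free rates for three classes of convex compositions with a non-smooth outer function. With a scalar inner function, the rate $T^{-1/4}$ of~\cite{GTV} improves to $T^{-1/2}$, as in ordinary stochastic convex optimization. With a smooth vector-valued inner function and a convex outer smoothing, the optimal rate is $T^{-1/3}$ when the smoothed objective is convex, and $T^{-1/4}$ when only the objective is.

Some questions remain open. Our vector-valued lower bounds use dimensions polynomial in $T$, spectral-norm bounds on the Jacobian, and noise controlled only through its variance. Faster rates may hold for a fixed $m\ge2$, for bounded noise, or for a particular family of smoothing functions. We also do not know whether Theorem~\ref{thm:vector}(i) holds without convexity of $\pt$.

\begin{thebibliography}{99}\small
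\bibitem{ACD} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199:165--214, 2023.
\bibitem{CF} E. M. Chayti and M. Fakhouri. Stochastic compositional optimization via hybrid momentum Frank--Wolfe. arXiv:2605.15350, 2026.
\bibitem{C19} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. In \emph{ICML}, 2019.
\bibitem{CMO} A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.
\bibitem{GTV} T. Giovannelli, J. Tan, and L. N. Vicente. Non-smooth stochastic gradient descent using smoothing functions. arXiv:2507.10901, 2025.
\bibitem{HLS} E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. Beyond convexity: Stochastic quasi-convex optimization. In \emph{NeurIPS}, 2015.
\bibitem{HPGS} X. Hu, L. A. Prashanth, A. Gy\"orgy, and C. Szepesv\'ari. (Bandit) convex optimization with biased noisy gradient oracles. In \emph{AISTATS}, 2016. arXiv:1609.07087.
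\bibitem{J22} W. Jiang, B. Wang, Y. Wang, L. Zhang, and T. Yang. Optimal algorithms for stochastic multi-level compositional optimization. In \emph{ICML}, 2022.
\bibitem{J26} W. Jiang, S. Yang, W. Yang, Y. Wang, Y. Wan, Z. Li, and L. Zhang. Projection-free multi-level algorithms for stochastic constrained compositional optimization. arXiv:2609.15679, 2026.
\bibitem{K26} D. Kovalev. Stochastic non-smooth convex optimization with unbounded gradients. arXiv:2605.15522, 2026.
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19:1574--1609, 2009.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{N05} Y. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103:127--152, 2005.
\bibitem{NS} Y. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{J. Optim. Theory Appl.}, 165:917--940, 2015.
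\bibitem{R21} A. Ruszczy\'nski. A stochastic subgradient method for nonsmooth nonconvex multi-level composition optimization. arXiv:2001.10669, 2020.
\bibitem{WY} B. Wang and T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. arXiv:2312.02277, 2023.
\bibitem{WFL} M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. \emph{Math. Program.}, 161:419--449, 2017.
\bibitem{ZLJSJ} J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.
\bibitem{ZX} J. Zhang and L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. \emph{Math. Program.}, 195:649--691, 2022.
\bibitem{ZL} Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, 2020.
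\end{thebibliography}

\end{document}
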